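# Exact limits of empirical likelihood based variable selection under over-dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian information criterion based on adjusted empirical likelihood (EBIC) was proposed as a variable selection method that withstands over-dispersion. Its theory assumes three moments. We determine how far this assumption can be relaxed for independent and identically distributed data, a fixed number of covariates and a compact parameter space. For continuous, non-degenerate estimating functions that identify the parameter, a moment of order $t^2/\log t$ is enough. In mixed Poisson regression with bounded covariates and covariate dependent over-dispersion, no weaker moment condition is enough, either for EBIC or for any other rule that is as sensitive to small coefficients as BIC. When the mixing variable is independent of light-tailed covariates, we give necessary and sufficient conditions on its distribution for the consistency of BIC, quasi-likelihood BIC and EBIC. In this case EBIC with the usual adjustment can fail under $r$ moments for any $r<2$, while quasi-likelihood BIC needs barely more than a mean. Raising the adjustment level to $n/\log^2 n$ closes most of the gap.

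*Keywords:* Adjusted empirical likelihood; Infinite variance; Over-dispersion; Variable selection

## 1. Introduction

Counts are often more variable than a Poisson regression model allows. The Bayesian information criterion (BIC) of Schwarz (1978) then tends to mistake the extra variation for the effect of a covariate. One remedy is the quasi-likelihood criterion QBIC, which divides the deviance by an estimated variance inflation factor (Lebreton et al., 1992). Another is the criterion EBIC of Variyath et al. (2010). It replaces the parametric likelihood by the empirical likelihood of Owen (2001), adjusted by the pseudo-observation of Chen et al. (2008). Variyath et al. simulated constant and covariate dependent over-dispersion. In both cases EBIC did better than BIC and about as well as QBIC.

The available theory does not say how much over-dispersion these criteria can bear. Variyath et al. (2010) assume three moments and an adjustment level $a_n=o_p(n^{1/2})$. Chen et al. (2022) extend the approach to plug-in estimators and retain the third moment near the true parameter. The related criteria of Hong et al. (2003) are also studied under more than two moments. For infinite variance, Peng (2004) and Hjort et al. (2009) treat the empirical likelihood for a mean under regularly varying tails. Regular variation excludes the distributions on which EBIC turns out to fail first.

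In this paper we find the limits of the method. Theorem 1 lowers the moment requirement from $t^3$ to $t^2/\log t$ and allows $a_n=o(n/\log n)$. Theorem 2 is a matching lower bound for over-dispersion that depends on bounded covariates. It applies to every selection rule that detects all coefficients of larger order than $(\log n/n)^{1/2}$. Theorem 3 treats constant over-dispersion and characterizes consistency of all three criteria, assuming nothing about the mixing distribution beyond its mean. It shows that QBIC can succeed where EBIC fails, and that the robustness of EBIC depends on $a_n$. All results concern a fixed number of covariates and a compact parameter space.

Several ingredients come from earlier work. Hiding a change of mean in a rare large value goes back to Bahadur and Savage (1956); see also Dembo and Peres (1994) and Devroye et al. (2016). The link between the moment $t^2/\log t$ and the norming $(n\log n)^{1/2}$ is classical (Feller, 1946), as is the norming of sums by truncated second moments (Pruitt, 1981). Our conditioning argument for QBIC is in the spirit of Efron (1969). Ghosh and Chaudhuri (2019) showed, for a class of distributions with finite variance, that the empirical log-likelihood ratio at a false mean grows like $n$ divided by an extreme observation. The same mechanism lies behind one of our two conditions for EBIC.

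Section 2 defines the models and criteria, and Section 3 states the theorems. Section 4 gives examples, including one of the simulation designs of Variyath et al. (2010). Section 5 concludes, and the Appendix contains the proofs.

## 2. Models and information criteria

### 2.1. Adjusted empirical likelihood

Let $(y_i,\mathbf x_i)$, $i=1,\ldots,n$, be independent and identically distributed (iid). Let $g_i(\beta)=g(y_i,\mathbf x_i;\beta)\in R^P$ be an estimating function, with $P$ fixed. The parameter ranges over $\Theta=\{\beta\in R^P:\|\beta\|\le\rho\}$, and the true value $\beta_0$ is an interior point. Compactness is not stated by Variyath et al. (2010), but it is customary in the global theory of empirical likelihood (Newey and Smith, 2004).

A submodel is a subset $s$ of $\{1,\ldots,P\}$ containing 1, the position of the intercept. Put
$$\Theta_s=\{\beta\in\Theta:\beta[j]=0\text{ for }j\notin s\},\qquad s_0=\{1\}\cup\{j:\beta_0[j]\ne0\}.$$
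We call $s$ false if it does not contain $s_0$.

For a non-random $a_n>0$, let $\bar g=n^{-1}\sum_{i=1}^ng_i$ and $g_{n+1}=-a_n\bar g$. Define
$$W^*(\beta)=\inf\Big\{-2\sum_{i=1}^{n+1}\log\{(n+1)p_i\}:\ p_i>0,\ \sum_{i=1}^{n+1}p_i=1,\ \sum_{i=1}^{n+1}p_ig_i(\beta)=0\Big\}$$
and
$$W^*(s)=\inf_{\beta\in\Theta_s}W^*(\beta),\qquad EBIC(s)=W^*(s)+|s|\log n.$$
A criterion selects a minimizer $\hat s$, and it is consistent if $\Pr(\hat s=s_0)\to1$. The level recommended by Chen et al. (2008) is $a_n=\max(1,\frac12\log n)$.

### 2.2. Over-dispersed Poisson regression

The mixed Poisson model is
$$y\mid\mathbf x,u\sim\text{Poisson}(u\mu),\qquad \mu=\exp(\mathbf x^\tau\beta_0),\qquad u\ge0,\qquad E(u\mid\mathbf x)=1,\tag{1}$$
with $g=\mathbf x\{y-\exp(\mathbf x^\tau\beta)\}$, where $\tau$ denotes transpose. Whenever we use (1), we assume that $\mathbf x[1]=1$, that $E(\mathbf x\mathbf x^\tau)$ is non-singular, and that $E\exp(c\|\mathbf x\|)<\infty$ for all $c$. Normal and bounded covariates are both allowed.

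Following Variyath et al. (2010), we distinguish two cases.

*Case I.* The mixing variable $u$ is independent of $\mathbf x$.

*Case II.* The distribution of $u$ may depend on $\mathbf x$.

### 2.3. Parametric and quasi-likelihood criteria

Let $l(\beta)$ be the Poisson log-likelihood and $\hat\beta$ its maximizer over $\Theta$. Put $D(s)=2\{l(\hat\beta)-\sup_{\Theta_s}l\}$. Up to terms free of $s$,
$$BIC(s)=D(s)+|s|\log n,\qquad QBIC(s)=D(s)/\hat c+|s|\log n.$$
Variyath et al. (2010) leave $\hat c$ unspecified. We use the standard Pearson estimate from the full model,
$$\hat c=\frac1{n-P}\sum_{i=1}^n\frac{(y_i-\hat\mu_i)^2}{\hat\mu_i},\qquad\hat\mu_i=\exp(\mathbf x_i^\tau\hat\beta).$$

## 3. Asymptotic properties

The first result is for general estimating functions. It requires neither derivatives nor a finite variance.

**Theorem 1.** *Suppose that $g$ is continuous in $\beta$, that $G=\sup_\Theta\|g(\beta)\|$ is integrable, that $\beta_0$ is the unique zero of $Eg(\beta)$ in $\Theta$, and that $g(\beta_0)$ is not confined to a proper linear subspace. Let $a_n=o(n/\log n)$. Then EBIC is consistent if, as $t\to\infty$,*

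(i) $\Pr(G>t)=o\{1/(t\log t)\}$;

(ii) $E\min\{\|g(\beta_0)\|^2,t^2\}=o(\log t)$.

*Both conditions hold when $E\{G^2/\log(2+G)\}<\infty$.*

Little room is left in the condition on $a_n$. The bound of Emerson and Owen (2009) gives $W^*\le2n/a_n$ for $a_n\le n$, so a level of larger order than $n/\log n$ in this range eventually forces $\hat s=\{1\}$.

The moment condition cannot be improved either, even by changing the method. In model (1), fix $\beta_0$, the distribution of $\mathbf x$ and an index $j\notin s_0$. Call a selection rule *sensitive* if $\Pr(j\in\hat s)\to1$ in the following situation:

- the conditional distribution of $u$ given $\mathbf x$ is fixed, with $u$ bounded, and is otherwise arbitrary;
- the coefficient vector at sample size $n$ is any $\beta_n\to\beta_0$ with $n\beta_n[j]^2/\log n\to\infty$.

This asks only that the rule match the detection rate of BIC under mild over-dispersion.

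**Theorem 2.** *Consider Case II with bounded covariates, and let $j\notin s_0$.*

(a) *BIC, QBIC and EBIC with $a_n=o(n/\log n)$ are sensitive. All three are consistent when $E\{y^2/\log(2+y)\}<\infty$.*

(b) *Let $\psi$ be positive and non-decreasing on $[1,\infty)$, with $\psi(t)/t^2$ non-increasing and*
$$\liminf_{t\to\infty}\ \psi(t)\,t^{-2}\log t=0.\tag{2}$$
*For every sensitive rule there is a conditional distribution of $u$ such that (1) holds, $E\psi(1+y)<\infty$, and $\liminf_{n}\Pr(\hat s=s_0)=0$.*

If (2) fails, then $E\psi(1+y)<\infty$ implies the moment condition in (a), so the two parts leave no gap. In terms of moments, no sensitive rule is more robust in Case II than the mis-specified Poisson BIC.

In Case I the three criteria separate. Let
$$Q(t)=E\min(u^2/t^2,1).$$
For large $n$, let $b_n$ be the unique solution of $nQ(b_n)=1$. This is the natural scale of a centered sum of $n$ copies of $u$.

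**Theorem 3.** *Consider Case I with $2\le|s_0|<P$. Suppose that $\rho\ge\rho_0$, where $\rho_0$ depends only on $\beta_0$ and the distribution of $\mathbf x$. Let $a_n=o(n/\log n)$, with $a_n$ and $n/a_n$ eventually non-decreasing.*

(a) *BIC is consistent if and only if $E\min(u^2,t^2)=o(\log t)$.*

(b) *QBIC is consistent if and only if $\Pr(u>t)=o\{1/(t\sqrt{\log t})\}$.*

(c) *EBIC is consistent if and only if*
$$\Pr(u>t)=o\{1/(t\log t)\}\tag{3}$$
*and*
$$\min\Big(\frac{b_{2n}}{b_n},\ \frac n{a_n}\Big)=n^{o(1)}.\tag{4}$$

Condition (3) guards against underfitting. When it fails, a few very large counts can be given extra weight cheaply, and the intercept-only model then fits.

Condition (4) guards against overfitting. When $b_{2n}/b_n$ is a power of $n$, a handful of counts can exceed the fluctuation of all the others by such a power. The empirical likelihood must shrink each of them at a cost of order $\log n$, and together these costs exceed the penalty of the full model. QBIC escapes because the same counts inflate $\hat c$. The pseudo-observation caps the cost of discarding one observation at about $2\log(n/a_n)$, which explains the second term in (4). The cap secures consistency only when $a_n$ is $n^{1-o(1)}$, far above the range $o(n^{1/2})$.

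Table 1 expresses Theorems 2 and 3 in terms of moments. Its Case I column is verified in Section 4.1.

**Table 1.** Order of the weakest moment that guarantees consistency, under the assumptions of Theorems 2 and 3. Here $\delta>0$ is arbitrary.

| Criterion | Case I (moment of $u$) | Case II (moment of $y$) |
|---|---|---|
| BIC | $t^2/\log t$ | $t^2/\log t$ |
| EBIC, $a_n=O(n^{1-\delta})$ | $t^r$ for every $r<2$ | $t^2/\log t$ |
| EBIC, $a_n=n/\log^2n$ | $t\log t$ | $t^2/\log t$ |
| QBIC | $t\sqrt{\log t}$ | $t^2/\log t$ |

## 4. Examples

### 4.1. Constant over-dispersion

Let $1<\alpha<2$. If $\Pr(u>t)\sim Ct^{-\alpha}$, then $b_n$ is of order $n^{1/\alpha}$. By Theorem 3, EBIC and QBIC are consistent and BIC is not.

Now take $t_k\ge t_{k-1}^2$ with $t_1$ large, and let
$$\Pr(u=t_k)=t_k^{-\alpha},\qquad k\ge1.\tag{5}$$
Put the remaining mass at the single point that makes $Eu=1$. Then $\Pr(u>t)=O(t^{-\alpha})$, so the tail is no heavier than before and QBIC is consistent.

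Let $n=\lfloor2t_k^\alpha/3\rfloor$ and $1/2+\alpha/4<\gamma<1$. For large $k$ we have $2nQ(t_k)>1$, whereas
$$nQ(t_k^\gamma)=2/3+o(1)+O(t_k^{1+\alpha/2-2\gamma})<1.$$
Hence $b_{2n}/b_n\ge t_k^{1-\gamma}$, which is a positive power of $n$. EBIC is therefore inconsistent whenever $a_n=O(n^{1-\delta})$, although $Eu^r<\infty$ for all $r<\alpha$. The necessity proof does not use monotonicity of $a_n$, so this covers every $a_n=o(n^{1/2})$. With $a_n=n/\log^2n$, EBIC is consistent for the same distribution.

We can now verify Table 1. If $Eu^r<\infty$ for all $r<2$, then $Q(t)=t^{-2+o(1)}$ and $b_n=n^{1/2+o(1)}$, so (3) and (4) hold. If instead a moment function satisfies $\psi(t)\le t^r$ for some $r<2$ along an unbounded sequence, choose the $t_k$ from that sequence and take $\alpha>r$ in (5). This gives a counterexample.

Let $\psi_0$ be any other entry of the Case I column. Its sufficiency follows from Theorem 3 by dominated convergence. If $\liminf\psi/\psi_0=0$, place masses $1/\psi_0(t_k)$ on a sparse sequence with $\sum\psi(t_k)/\psi_0(t_k)<\infty$ and $\sum t_k/\psi_0(t_k)<1$, and complete the distribution as above. The $\psi$-moment is finite, and the corresponding condition of Theorem 3 fails.

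### 4.2. The covariate dependent design of Variyath et al.

In their Case II simulation, $\mathbf x=(1,x_1,\ldots,x_4)^\tau$. The four covariates are non-degenerate normal, and $x_3,x_4$ are inactive. Given $\mathbf x$, the variable $u$ is gamma with mean 1 and variance $1/v$, where $v=ax_3+bx_4$ and $a,b>0$. This is meaningful only for $v>0$, so we condition the covariates on that event.

The density of $v$ is positive at zero. Hence $E(\mu^2/v)=\infty$, and $y$ has infinite variance. The design thus lies outside the assumptions of their theorems. Their conclusion in favor of EBIC nevertheless holds in a strong form.

**Proposition 1.** *In this design, EBIC with $a_n=o(n/\log n)$ is consistent and BIC is not.*

The density of $v$ at zero is very small for their constants. The proposition is therefore a statement about the limit, and does not explain their results at $n=100$.

## 5. Conclusions

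For a fixed number of covariates and a compact parameter space, the third moment in the theory of EBIC can be lowered to $t^2/\log t$. Under covariate dependent over-dispersion, no rule with the sensitivity of BIC can go further. Under constant over-dispersion, the distributions for which BIC, EBIC and QBIC are consistent form strictly increasing classes. There the adjustment level, introduced to make the empirical likelihood exist, also governs its robustness. The choice $a_n=n/\log^2n$ reduces the requirement to $E\{u\log(1+u)\}<\infty$, and by Theorem 2(a) it keeps the detection rate of BIC for bounded covariates. These results are asymptotic, and the failures are established along subsequences of sample sizes. We have not studied large adjustment levels in small samples.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write "whp" for "with probability tending to one" and $e_j$ for the $j$th unit vector. Unmarked sums run over $i\le n$.

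For $X\ge0$, put
$$Q_X(t)=E\min(X^2/t^2,1)=2t^{-2}\int_0^tv\Pr(X>v)\,dv\ \ge\ \Pr(X>t).$$
Markov's inequality applied to $\sum\min(X_i^2/r_n^2,1)$ gives
$$nQ_X(r_n)\to0\ \Longrightarrow\ \sum X_i^2=o_p(r_n^2).\tag{6}$$
For $\alpha>0$, the integral formula and (6) give
$$\Pr(X>t)=o\Big(\frac1{t\log^\alpha t}\Big)\iff Q_X(t)=o\Big(\frac1{t\log^\alpha t}\Big)\ \Longrightarrow\ \sum X_i^2=o_p\Big(\frac{n^2}{\log^{2\alpha}n}\Big).\tag{7}$$

Let $\phi(w)=w-1-\log w$. This function is convex, and $\phi(1+\delta)\le\delta^2$ for $|\delta|\le1/2$.

**Lemma 1.** *Fix $\beta$ and suppose that $\epsilon=a_n/n<1$.*

(a) *If $q_i>0$ and $\sum q_ig_i=0$, then*
$$W^*(\beta)\le2\sum\phi\{\epsilon+(1-\epsilon)q_i\}\le2\sum\phi(q_i).$$

(b) *If $1+\lambda^\tau g_i>0$ for all $i\le n+1$, then $W^*(\beta)\ge2\sum_{i=1}^{n+1}\log(1+\lambda^\tau g_i)$.*

(c) *If $\eta>0$, $\eta\max_{i\le n}\|g_i\|\le1/2$ and $\eta a_n\|\bar g\|\le1/2$, then*
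$$W^*(\beta)\ge2n\eta\|\bar g\|-2\eta^2\sum\|g_i\|^2-2\log2.$$

**Proof.** (a) Let $w_i=\epsilon+(1-\epsilon)q_i$ for $i\le n$, and let $w_{n+1}=1$. Since $g_{n+1}=-\epsilon\sum g_i$, we have $\sum_{i=1}^{n+1}w_ig_i=0$. Take $p_i$ proportional to $w_i$, and use $\log\bar w\le\bar w-1$ for the average $\bar w$ of the $n+1$ weights. This gives the first inequality, and convexity gives the second.

(b) For feasible $p_i$, the positive numbers $(n+1)p_i(1+\lambda^\tau g_i)$ have average 1. Their product is therefore at most 1.

(c) The case $\bar g=0$ is trivial. Otherwise take $\lambda=\eta\bar g/\|\bar g\|$ in (b), and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. □

**Lemma 2.** *For each $n$, let $(h_i,I_i)$, $i\le n$, be iid with $h_i\in R^P$ and $I_i\in\{0,1\}$. Suppose that $V=E(I_1h_1h_1^\tau)$ is finite and non-singular, and that*
$$\nu_n=n^{-1}E\{I_1(h_1^\tau V^{-1}h_1)^2\}\to0.$$
*Put $S=\sum h_i$ and $Z_n=S^\tau V^{-1}S/n$. Then whp there are $\delta_i$ such that*
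$$\sum(1+\delta_i)h_i=0,\qquad\sum\delta_i^2\le2Z_n,\qquad\max\delta_i^2\le O_p(\nu_n^{1/2})Z_n.$$

**Proof.** Let $\xi_i=I_iV^{-1/2}h_i$ and $M=n^{-1}\sum\xi_i\xi_i^\tau$. The mean of $M$ is the identity, and its entries have variance at most $\nu_n$. Hence $\|M^{-1}\|\le2$ whp. Set $\delta_i=-n^{-1}\xi_i^\tau M^{-1}V^{-1/2}S$. Then $\sum\delta_ih_i=-S$, $\sum\delta_i^2\le2Z_n$ and $\delta_i^2\le4\|\xi_i\|^2Z_n/n$. Finally, $\max\|\xi_i\|^4\le\sum\|\xi_i\|^4=O_p(n^2\nu_n)$. □

**Proof of Theorem 1.** Fix $r>0$. By the uniform law of large numbers, whp $c\le\|\bar g(\beta)\|\le C$ for all $\beta\in\Theta$ with $\|\beta-\beta_0\|\ge r$. Take $\eta=L\log n/n$ with $L$ fixed. By (i) and (7), $\eta^2\sum G_i^2=o_p(1)$. Also $\eta a_n\to0$. Lemma 1(c) gives $W^*(\beta)\ge2cL\log n-O_p(1)$ uniformly over these $\beta$. Since $L$ is arbitrary,
$$\inf_{\beta\in\Theta,\ \|\beta-\beta_0\|\ge r}W^*(\beta)/\log n\to\infty\quad\text{in probability}.\tag{8}$$
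This step does not use (ii).

For a false $s$, the set $\Theta_s$ is at a positive distance from $\beta_0$, so (8) applies to it. A proper superset of $s_0$ has $W^*\ge0$ and an extra penalty of at least $\log n$. It therefore suffices to show that $W^*(s_0)=o_p(\log n)$.

Let $X=\|g(\beta_0)\|$ and $r_n=(n\log n)^{1/2}$. By (ii), $nQ_X(r_n)\to0$ and $\Pr(X>t)=o(t^{-2}\log t)$. Thus whp no $X_i$ exceeds $r_n$. The sum of the $g_i(\beta_0)1(X_i\le r_n)$ has variance $o(r_n^2)$, and its mean has norm at most
$$nE\{X1(X>r_n)\}=o(nr_n^{-1}\log r_n)=o(r_n).$$
Hence
$$\sum g_i(\beta_0)=o_p\{(n\log n)^{1/2}\}.\tag{9}$$

Apply Lemma 2 with $h_i=g_i(\beta_0)$ and $I_i=1(X_i\le L)$, where $L$ is fixed and large enough for $V$ to be non-singular. Here $\nu_n=O(1/n)$ and $Z_n=o_p(\log n)$, so $\max|\delta_i|=o_p(1)$. Lemma 1(a) with $q_i=1+\delta_i$ gives $W^*(s_0)\le4Z_n=o_p(\log n)$ whp.

For the last assertion, note that $\min(G,t)^2/\log(2+t)\le G^2/\log(2+G)$. Dominated convergence gives $E\min(G^2,t^2)=o(\log t)$, which implies (i) and (ii). □

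**Facts about model (1).** The variable
$$\tilde G=(1+y)\exp\{(\rho+1)\|\mathbf x\|\}$$
is integrable. On $\Theta$ it bounds both $\|g(\beta)\|$ and the absolute Pearson residual. The zero of $Eg$ is unique by strict concavity of the expected log-likelihood, and $g(\beta_0)$ is non-degenerate because $\Pr(y=0\mid\mathbf x)>0$. So the standing assumptions of Theorem 1 hold.

Whp, the eigenvalues of $n^{-1}\sum\mathbf x_i\mathbf x_i^\tau\exp(\mathbf x_i^\tau\beta)$ lie in $[c,C]$ for all $\beta\in\Theta$. Since $\bar g(\beta_0)=o_p(1)$, strong concavity shows that $\hat\beta\to\beta_0$ in probability and that $\bar g(\hat\beta)=0$ whp. Consequently, whp, the full model has value $P\log n$ under each criterion, and for all $\beta\in\Theta$,
$$c\|\beta-\hat\beta\|\le\|\bar g(\beta)\|\le C\|\beta-\hat\beta\|,\qquad cn\|\beta-\hat\beta\|^2\le l(\hat\beta)-l(\beta)\le Cn\|\beta-\hat\beta\|^2.\tag{10}$$
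In particular, $cn\le D(s)\le Cn$ whp for every false $s$.

Truncating the squared Pearson residuals at 1 and using the uniform law of large numbers gives the lower bound in
$$c\le\hat c\le2n^{-1}\sum\tilde G_i^2\quad\text{whp}.\tag{11}$$

**Proof of Theorem 2.** (a) Here $\tilde G\le C(1+y)$. Under the moment condition, Theorem 1 covers EBIC. By (9) and (10), $D(s_0)=o_p(\log n)$. By (6) and (11), $c\le\hat c=o_p(\log n)$. Since $D(s)\ge cn$ for false $s$, BIC and QBIC are consistent.

Now take $u$ and $\beta_n$ as in the definition of sensitivity, and put $\theta_n=|\beta_n[j]|$. Then $E\tilde G^4$ is bounded, $\bar g(\beta_n)=O_p(n^{-1/2})$, and the argument for (10) still applies. Hence $|\hat\beta[j]|\ge\theta_n/2$ whp.

Let $j\notin s$. Then $D(s)\ge cn\theta_n^2$ and $\hat c=O_p(1)$, so the full model beats $s$ whp under BIC and QBIC. Also $\|\bar g(\beta)\|\ge c\theta_n$ on $\Theta_s$. Take
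$$\eta=\frac{P\log n}{n\|\bar g(\beta)\|}=o\{(\log n/n)^{1/2}\}.$$
Since $\max\tilde G_i=O_p(n^{1/4})$ and $a_n\log n/n\to0$, Lemma 1(c) applies and gives $W^*(s)\ge\{2P-o_p(1)\}\log n$. The full model therefore beats $s$ under EBIC as well.

(b) Let $z$ be an increasing affine function of $\mathbf x[j]$ with values in $[0,1]$. We construct variables $0\le U_k\le m_k$ with $E(U_k\mid\mathbf x)=1$, starting from $U_0=m_0=n_0=1$.

Given stage $k-1$, let $t\to\infty$ along a sequence on which $\psi(t)t^{-2}\log t\to0$, and put
$$n=\lceil\max\{\psi(t),t^{3/2}\}\rceil,\qquad p=2^{-k}/n,\qquad\theta=pt/(2m_{k-1}).$$
Then $\theta\to0$. Since $n=o(t^2/\log t)$, we also have $n\theta^2/\log n\to\infty$.

Consider responses with conditional Poisson mean
$$U_{k-1}e^{-\theta z}\mu.\tag{12}$$
They follow model (1) with the bounded mixing variable $U_{k-1}$. The coefficient vector tends to $\beta_0$, and its $j$th entry is a fixed non-zero multiple of $\theta$. By sensitivity, we can choose $t=m_k\ge2m_{k-1}$ so that the resulting values $n_k,p_k,\theta_k$ satisfy
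$$n_k>n_{k-1},\qquad n_{k-1}\theta_k\le2^{-k},$$
and so that $\Pr(j\in\hat s)\ge1-2^{-k}$ for a sample of size $n_k$ from (12).

Let $I_k$ be Bernoulli$(p_k)$, independent of $\mathbf x$ and of the earlier stages. Set
$$U_k=U_{k-1}\{e^{-\theta_kz}+I_k(1-e^{-\theta_kz})/p_k\}.$$
Then $E(U_k\mid\mathbf x)=1$, $U_k\le m_{k-1}(1+\theta_k/p_k)\le m_k$, and $E|U_k-U_{k-1}|\le2\theta_k$. Thus $U_k$ converges almost surely and in mean to a variable $u$ with $E(u\mid\mathbf x)=1$.

Almost surely, only finitely many $I_k$ equal 1. If $k$ is the last such index then $u\le m_k$, and if there is none then $u\le1$. Since $\psi(2m_k)\le4\psi(m_k)\le4n_k$,
$$E\psi(1+u)\le\psi(2)+4\sum_kp_kn_k<\infty.$$
Moreover,
$$\psi(1+y)\le\psi(1+u)\max\{1,(1+y)^2/(1+u)^2\},$$
and the last factor has bounded conditional mean given $(\mathbf x,u)$. So $E\psi(1+y)<\infty$.

Poisson variables with means $m$ and $m'$ can be coupled to differ with probability at most $|m-m'|$. Samples of size $n_k$ with mixing variables $u$ and $U_k$ can therefore be coupled to differ with probability at most $Cn_k\sum_{l>k}\theta_l\le C2^{-k}$. The second sample agrees with one from (12) unless some copy of $I_k$ equals 1, which has probability at most $n_kp_k=2^{-k}$. Under $u$ and $\beta_0$, it follows that $\Pr(j\in\hat s)\ge1-C2^{-k}$ at sample size $n_k$. □

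**Proof of Theorem 3.** Write $H(t)=t^2Q(t)=E\min(u^2,t^2)$, so that $H(t)\ge c$ for $t\ge1$. Independence of $u$ and $\mathbf x$, and then Jensen's inequality, give
$$E(\tilde G^k\mid u)\le C(1+u)^k\quad(k=2,4),\qquad Q_{\tilde G}(t)\le CQ(t)\quad(t\ge1).\tag{13}$$

Fix $j\notin s_0$, and put $B=E(\mu\mathbf x\mathbf x^\tau)$ and $d=B^{-1}e_j$. Since $\mathbf x[1]=1$,
$$E(\mu\,d^\tau\mathbf x)=d^\tau Be_1=0.\tag{14}$$

Let $T=\sum(1+u_i^2)$ and $\bar u=n^{-1}\sum u_i$. The point $\tilde\beta=\beta_0+e_1\log\bar u$ tends to $\beta_0$ and lies in $\Theta_{s_0}$ whp. Its score is
$$\tilde S=\sum\mathbf x_i(y_i-\bar u\mu_i).$$
Given $u_1,\ldots,u_n$, the summands are independent, their means add to $E(\mu\mathbf x)\sum(u_i-\bar u)=0$, and their total variance is at most $CT$. Together with (10), this gives
$$\tilde S=O_p(T^{1/2}),\qquad D(s_0)=O_p(T/n).\tag{15}$$

*Step 1: BIC.* If $H(t)=o(\log t)$, then (13) gives condition (ii) of Theorem 1. By (9) and (10), $D(s_0)=o_p(\log n)$, and BIC is consistent.

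Conversely, suppose that $H(t)\ge c\log t$ along a sequence $t\to\infty$. Put $m=\lceil1/Q(t)\rceil$, so that $m\to\infty$ and $m\log m\le Ct^2$. The sum $\sum_{i\le m}\min(u_i^2/t^2,1)$ has mean at least 1 and variance at most its mean. By the Paley–Zygmund inequality, $T_1=\sum_{i\le m}(1+u_i^2)$ is at least $t^2/2$ with probability at least $1/8$.

Let $\zeta_i=d^\tau\mathbf x_i(y_i-\mu_i)$. By (14), $E(\zeta_i\mid u_i)=0$. Its conditional variance is $c_1u_i+c_2(u_i-1)^2$ with $c_1,c_2>0$, and so is at least $c(1+u_i^2)$. Its conditional fourth moment is at most $C(1+u_i^2)^2$. Apply the Paley–Zygmund inequality again, conditionally on the $u_i$. For one choice of sign, the event
$$\pm\sum_{i\le m}\zeta_i\ge cT_1^{1/2},\qquad T_1\ge t^2/2$$
has probability bounded away from zero.

Take $n=Km$ with $K$ fixed, and require this event, with the same sign, in each of $K$ disjoint blocks. With probability bounded away from zero,
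$$\Big|\sum\zeta_i\Big|\ge c\max(T^{1/2},Kt),$$
where $c$ does not depend on $K$.

Integrating the Hessian between $\tilde\beta$ and $\hat\beta$ gives $\tilde S=n\{B+o_p(1)\}(\hat\beta-\tilde\beta)$. By (14), $(\bar u-1)\sum\mu_id^\tau\mathbf x_i=o_p(n^{1/2})$. Using (15) and $T\ge n$, we obtain
$$n\hat\beta[j]=\sum\zeta_i+o_p(T^{1/2}).$$
So, with probability bounded away from zero,
$$D(s_0)\ge cn\hat\beta[j]^2\ge cKt^2/m\ge cK\log m.$$
For a large fixed $K$ this eventually exceeds $P\log n$, and the full model beats $s_0$.

*Step 2: sufficiency for QBIC.* By (7), (11) and (13), $\hat c=o_p(n/\log n)$. Hence $D(s)/(\hat c\log n)\to\infty$ in probability for false $s$. In view of (15), it remains to show that $T/n=O_p(\hat c)$, for then $D(s_0)/\hat c=O_p(1)$.

Given $\eta>0$, choose $M$ with $\Pr(\|\mathbf x\|>M)\le\eta$. Choose $L$ such that, whenever $u>L$ and $\|\mathbf x\|\le M$,
$$\Pr(y<u\mu/2\mid\mathbf x,u)\le\eta,\qquad u\mu/4\ge e^{\rho M}.$$
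Among the indices with $u_i>L$, call $i$ regular if $\|\mathbf x_i\|\le M$ and $y_i\ge u_i\mu_i/2$. A regular index has squared Pearson residual at least $c_Mu_i^2$, where $c_M>0$.

Given the $u_i$, the irregular indices carry an expected fraction at most $2\eta$ of $\sum u_i^21(u_i>L)$. With probability at least $1-4\eta$ they carry at most half of it, and then
$$T/n\le1+L^2+2\hat c/c_M.$$
The lower bound in (11) completes the step.

*Step 3: necessity of the tail conditions.* Let $\alpha=1/2$ for QBIC and $\alpha=1$ for EBIC. Suppose that $\Pr(u>t)\ge c/(t\log^\alpha t)$ along a sequence $t\to\infty$. Put $n=\lceil\eta t\log^\alpha t\rceil$ for a small fixed $\eta>0$, so that $n\Pr(u>t)\ge c\eta$.

Let $A_1,\ldots,A_J$ be fixed bounded sets of positive probability for $\mathbf x$, and split the sample into $J$ blocks of nearly equal size. With probability bounded away from zero, block $l$ contains an index $i_l$ with
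$$\mathbf x_{i_l}\in A_l,\qquad y_{i_l}\ge c_0t\qquad(l=1,\ldots,J).\tag{16}$$
Neither $c_0$ nor the constants below depend on $\eta$.

For QBIC take $J=1$. On (16), $\hat c\ge ct^2/n$. Outside an event of vanishing probability, this gives
$$D(\{1\})/\hat c\le Cn^2/t^2\le C\eta^2\log n.$$
For small $\eta$ this is less than $\log n$. Since $|s_0|\ge2$, the model $\{1\}$ beats $s_0$.

For EBIC, let $\mathcal C$ be the convex cone generated by the support of $\mathbf x$. The point $E\mathbf x$ is interior to $\mathcal C$. Otherwise some $v\ne0$ would satisfy $v^\tau\mathbf x\ge0$ almost surely and $v^\tau E\mathbf x\le0$, contradicting non-singularity. Hence, for some large $\gamma>0$,
$$w=-Eg(\gamma e_1)=e^\gamma E\mathbf x-E(\mu\mathbf x)$$
is interior to $\mathcal C$. We take $\rho_0=1+\max(\gamma,\|\beta_0\|)$.

Write $w$ as a combination, with strictly positive coefficients, of support points $v_1,\ldots,v_J$ that span $R^P$. By continuity, there are balls $A_l$ about the $v_l$ such that every vector close enough to $w$ is a combination of any $v_l'\in A_l$ with coefficients in $[0,C]$.

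Now $-\bar g(\gamma e_1)\to w$ in probability, and $g_{i_l}(\gamma e_1)=(y_{i_l}-e^\gamma)\mathbf x_{i_l}$. On (16), outside an event of vanishing probability, we therefore have
$$-\sum g_i(\gamma e_1)=\sum_{l=1}^J\delta_l\,g_{i_l}(\gamma e_1),\qquad0\le\delta_l\le Cn/t.$$
Use Lemma 1(a) with $q_{i_l}=1+\delta_l$ and all other $q_i=1$. It gives
$$W^*(\{1\})\le2\sum_l\delta_l\le C\eta\log n.$$
Again $\{1\}$ beats $s_0$ for small $\eta$.

*Step 4: sufficiency for EBIC.* By (3), (7) and (13), condition (i) of Theorem 1 holds, and hence so does (8). It remains to prove that $W^*(s_0)=o_p(\log n)$.

For $K=2^k$, put
$$m=\lfloor n/K\rfloor,\qquad t=b_m,\qquad t'=b_{K^2m},\qquad\Lambda_n=\log\min(t'/t,\ n/a_n).$$
The ratio $t'/t$ is the product of the ratios $b_{2n'}/b_{n'}$ over $n'=2^lm$, $0\le l<2k$. The monotonicity assumptions give $n/a_n\le2Kn'/a_{n'}$ for each such $n'$. Since $\min(\sum_lz_l,z)\le\sum_l\min(z_l,z)$ for non-negative numbers, (4) implies that $\Lambda_n=o(\log n)$ for every fixed $K$. We can therefore let $K\to\infty$ so slowly that
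$$K(1+\Lambda_n)=o(\log n).\tag{17}$$
Then $t\to\infty$, $K\le nQ(t)\le2K$ and $nQ(t')\le2/K$. Thus $O_p(K)$ of the $u_i$ exceed $t$, and whp none exceeds $t'$.

Define
$$\pi_i=\min(1,t/u_i),\qquad\kappa=\frac{E(\pi u)}{E\pi},\qquad\beta_n=\beta_0+e_1\log\kappa,$$
with $\pi_i=1$ when $u_i=0$. Since $\kappa\to1$, we have $\beta_n\in\Theta_{s_0}$ eventually. The vectors
$$h_i=\pi_ig_i(\beta_n)=\pi_i\mathbf x_i(y_i-\kappa\mu_i)$$
have mean zero and covariance
$$V=E(\pi^2u)B+E\{\pi^2(u-\kappa)^2\}E(\mu^2\mathbf x\mathbf x^\tau).$$
For $\kappa\le2$ we have $u+(u-\kappa)^2\ge u^2/4$. The smallest eigenvalue of $V$ is therefore at least $cE(\pi^2u^2)=cH(t)$. By (13), $E\|h_1\|^4\le Ct^2H(t)$.

Lemma 2 now applies with $I_i=1$, since $\nu_n\le C/\{nQ(t)\}\to0$. As $EZ_n=P$, it gives $\sum\delta_i^2=O_p(1)$ and $\max|\delta_i|=o_p(1)$.

Use $q_i=\pi_i(1+\delta_i)$ in Lemma 1(a). The indices with $u_i\le t$ contribute $O_p(1)$ in total. For each remaining index, whp,
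$$\max\{\epsilon,\ t/(2t')\}\le\epsilon+(1-\epsilon)q_i\le2,$$
so its value of $\phi$ is at most $2+\Lambda_n$. By (17),
$$W^*(s_0)\le W^*(\beta_n)=O_p\{K(1+\Lambda_n)\}=o_p(\log n).$$

*Step 5: necessity of (4).* By Step 3 we may assume (3), so that (8) holds. If (4) fails, there is a $\delta>0$ such that, along a subsequence,
$$t_0:=b_{2n}/2\ge n^{4\delta}b_n,\qquad n/a_n\ge n^{4\delta}.$$
We have
$$\frac1{2n}=Q(2t_0)\le\Pr(u>t_0)+\frac{Q(t_0)}4\le\Pr(u>t_0)+\frac1{4n}.$$
Also $n\Pr(u>n)\to0$, because $Eu<\infty$. The interval $(t_0,n]$ is covered by at most $\lceil1/\delta\rceil$ intervals of the form $(t,tn^\delta]$ with $t\ge t_0$. Hence one such $t$ satisfies $\Pr(t<u\le tn^\delta)\ge c/n$.

By (14) and non-singularity, there is a bounded set $A$ of positive probability on which $d^\tau\mathbf x\ge2c_0>0$. Call an index large if $u_i>b_n$, and small otherwise. Fix an integer $J>P/\delta$. Let $\mathcal E_n$ be the event that exactly $J$ indices are large and that each of them satisfies
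$$\mathbf x_i\in A,\qquad ct\le y_i\le Ctn^\delta.$$
Since $\Pr(u>b_n)\le1/n$, suitable constants give
$$\Pr(\mathcal E_n)\ge\binom nJ(c/n)^J(1-1/n)^n,$$
which is bounded away from zero.

Let $S(\beta)$ be the sum of $g_i(\beta)$ over the small indices. Put $\beta_n=\beta_0+e_1\log E(u\mid u\le b_n)$, which tends to $\beta_0$. The vectors $g_i(\beta_n)1(u_i\le b_n)$ have mean zero. By (13) and $nH(b_n)=b_n^2$,
$$S(\beta_n)=O_p(b_n),\qquad\sum_{i\text{ small}}\tilde G_i^2=O_p(b_n^2).\tag{18}$$

For $\beta\in\Theta_{s_0}$ with $\|\beta-\beta_0\|\le r$, write
$$S(\beta)=S(\beta_n)-nB_n(\beta)(\beta-\beta_n),$$
where
$$B_n(\beta)=\frac1n\sum_{i\text{ small}}\mathbf x_i\mathbf x_i^\tau\int_0^1\exp[\mathbf x_i^\tau\{\beta_n+v(\beta-\beta_n)\}]\,dv.$$
Including the large indices would change $B_n$ by $o_p(1)$ uniformly. By the uniform law of large numbers, $B_n(\beta)$ is therefore whp uniformly as close to $B$ as we wish, provided $r$ is small. Fix $r$ so that whp the vector $d(\beta)=B_n(\beta)^{-1}e_j$ is bounded and satisfies $d(\beta)^\tau\mathbf x\ge c_0$ on $A$, for all these $\beta$.

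Take $\lambda=n^\delta d(\beta)/t$, so that $\|\lambda\|b_n\le Cn^{-3\delta}$. Since $\beta[j]=\beta_n[j]=0$, we have $\lambda^\tau S(\beta)=\lambda^\tau S(\beta_n)$. By (18), uniformly in $\beta$,
$$\lambda^\tau S(\beta)=o_p(1),\qquad\sum_{i\text{ small}}\{\lambda^\tau g_i(\beta)\}^2=o_p(1).$$
The small indices thus contribute $o_p(1)$ to the sum in Lemma 1(b).

On $\mathcal E_n$, outside an event of vanishing probability, each large index satisfies
$$cn^\delta\le\lambda^\tau g_i(\beta)\le Cn^{2\delta}.$$
The pseudo-observation then satisfies
$$|\lambda^\tau g_{n+1}(\beta)|\le C(a_n/n)n^{2\delta}\to0.$$
Lemma 1(b) gives $W^*(\beta)\ge2J\delta\log n-C$, uniformly over these $\beta$. The rest of $\Theta_{s_0}$ is covered by (8). Along the subsequence, therefore, $W^*(s_0)>P\log n$ with probability bounded away from zero, and the full model beats $s_0$. □

**Proof of Proposition 1.** Write $g=g(\beta_0)$ and $S=\sum g_i$, and let $f$ be the density of $v$. The function $w\mapsto f(w)E(\mu^2\mathbf x\mathbf x^\tau\mid v=w)$ is smooth and integrable on $[0,\infty)$. Its value $\Gamma$ at zero is non-negative definite with a one-dimensional null space. As $\eta\downarrow0$,
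$$V(\eta):=E\{gg^\tau1(v>\eta)\}=E\{\mathbf x\mathbf x^\tau(\mu+\mu^2/v)1(v>\eta)\}=\Gamma\log(1/\eta)+O(1).$$
The smallest eigenvalue of $V(\eta)$ is bounded away from zero for $\eta\le1$. Hence $V(n^{-2})\le CV(n^{-1/4})$ in the matrix order.

Whp all $v_i$ exceed $n^{-2}$, and $g1(v>\eta)$ has mean zero for every $\eta>0$. It follows that
$$S^\tau V(n^{-1/4})^{-1}S/n=O_p(1),\qquad S=O_p\{(n\log n)^{1/2}\}.$$
Since $E(u^4\mid\mathbf x)\le C(1+v^{-3})$,
$$E\{\|g\|^41(v>n^{-1/4})\}=O(n^{3/4}).\tag{19}$$
Lemma 2 with $I_i=1(v_i>n^{-1/4})$, followed by Lemma 1(a), gives $W^*(s_0)=O_p(1)$. Also
$$E\tilde G^{3/2}\le E[\{E(\tilde G^2\mid\mathbf x)\}^{3/4}]\le CE\{e^{C\|\mathbf x\|}(1+v^{-3/4})\}<\infty.$$
So (8) holds, and EBIC is consistent.

There are two inactive indices. For at least one of them, say $j$, the vector $d=B^{-1}e_j$ satisfies $d^\tau\Gamma d>0$, where $B=E(\mu\mathbf x\mathbf x^\tau)$. Split $S=S'+S''$, where $S'$ is the sum over the indices with $v_i>n^{-1/4}$. This index set has size $n\{1-o_p(1)\}$, and given the set, $S'$ and $S''$ are independent.

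By (19) and Lyapunov's theorem, $d^\tau S'/(n\log n)^{1/2}$ is conditionally asymptotically $N(0,d^\tau\Gamma d/4)$. Requiring it to be large and of the same sign as $d^\tau S''$ shows that, for every $L$,
$$\liminf_n\Pr\{|d^\tau S|>L(n\log n)^{1/2}\}>0.$$
Finally, $n\hat\beta[j]=d^\tau S+o_p\{(n\log n)^{1/2}\}$, and $D(s_0)\ge cn\hat\beta[j]^2$ whp by (10). Taking $L$ large shows that the full model beats $s_0$ under BIC with probability bounded away from zero. □
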